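\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\du}{\,\mathrm{d}u}
\newcommand{\dt}{\,\mathrm{d}\theta}
\allowdisplaybreaks

\title{No-Approximate-Regret \Mn-Concave Function Maximization:\\ Adversarial Learning Beyond the Submodular Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Mn-concave functions, which include gross substitute valuations, can be maximized exactly in polynomial time. Oki and Sakaue (2024) showed that exact no-regret learning against an adversarial sequence of them is nevertheless intractable, and asked whether one can at least improve on the approximation ratios inherited from submodularity. We answer this question affirmatively in the full-information setting. For non-negative functions on $N$ items, we give a polynomial-time learner whose $0.52$-regret over $T$ rounds is $O(N^{3/2}\sqrt T)$; the optimal ratio for submodular functions is $1/2$. For monotone functions with a budget of $cN\le N/2$ items, we attain the ratio $1-(1-c)^{1/c}+\Omega(c)$. When $1/c$ is an integer, this exceeds the optimal submodular ratio by $\Omega(c)$, and the order of this gain is optimal under the Unique Games Conjecture. For every budget, we also attain $0.646>1-1/\mathrm e$ with $O(N^2)$ value queries per round and unrestricted computation. All three learners rest on one structural theorem: the second differences of an \Mn-concave function at a single set give both global upper bounds on the function and global lower bounds on its value across every bipartition.
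\end{abstract}

\section{Introduction}

\Mn-concave functions play the role of concave functions in discrete convex analysis~\cite{Murota}. As set functions, they are the gross substitute valuations of economics~\cite{KC,FY}. They form a subclass of submodular functions on which the greedy algorithm is exact~\cite{MS}.

In many applications, a set has to be chosen before its objective is known, and the objective changes from one round to the next. Oki and Sakaue~\cite{OS} initiated the study of this problem for \Mn-concave functions. They proved that, even with full information, no polynomial-time learner has regret $\mathrm{poly}(N)\,T^{1-\delta}$ against an adversary for any constant $\delta>0$. One must therefore compete with an $\alpha$ fraction of the best fixed set's reward, for some $\alpha<1$. The known values of $\alpha$ use only submodularity: $1/2$ without constraints~\cite{RW,HLS,Niazadeh}, and $1-1/\mathrm e$ for monotone functions under a budget~\cite{SG}. Both are optimal for submodular functions, even if only value queries are counted~\cite{FMV,NW}. Oki and Sakaue left open whether \Mn-concavity allows a better ratio~\cite[Section~6]{OS}.

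There are reasons to doubt that it does. The cumulative reward is a sum of \Mn-concave functions, and such a sum need not have any exchange property. An offline algorithm for sums would not be enough either, since a learner has to round its fractional solution before seeing the function. Finally, the usual tool of the theory, the concave closure, stops at exactly $1/2$. The cut function of any pair of items has concave closure $1$ at the center of the cube, while no set separates more than a $1/2+o(1)$ fraction of all pairs.

\subsection{Our contribution}

We show that \Mn-concavity does allow better ratios. Table~\ref{tab} summarizes the results. Each of our learners has $\alpha$-regret $O(N^{3/2}\sqrt T)$ and makes $O(N^2)$ value queries per round.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Setting & Optimal for submodular & Attained here & Hard under UGC\\
\midrule
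Unconstrained, polynomial time & $1/2$ & $0.52$ & $0.709$\\
Monotone, budget $cN$, polynomial time & $1-b$ & $1-b+\Omega(c)$ & $1-b+c$\\
Monotone, any budget, polynomial queries & $1-1/\mathrm e$ & $0.646$ & --\\
\bottomrule
\end{tabular}
\caption{Approximation ratios. In the second row, $1/c\ge2$ is an integer and $b=(1-c)^{1/c}$. UGC is the Unique Games Conjecture.}\label{tab}
\end{table}

Section~\ref{sec:local} contains our main technical result, Theorem~\ref{thm:local}. At any set $R$, the second differences of an \Mn-concave function $f$ group the items into clusters. The theorem turns this local picture into a quadratic upper bound on $f$ that holds everywhere. It also gives a lower bound on $f(A)+f(V\setminus A)$ for every $A$, in terms of the clusters that $A$ splits.

Section~\ref{sec:unconstrained} settles the question of Oki and Sakaue with a $0.52$-regret learner (Theorem~\ref{thm:main}). The learner runs gradient ascent on the quadratic upper bounds over a semidefinite body, and it mixes independent rounding with hyperplane rounding. Independent rounding loses a full factor of $1/2$ only on isolated pairs of interacting items. These are the pairs on which hyperplane rounding gains.

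Section~\ref{sec:budget} treats gross substitute valuations under a budget. We gain $\Omega(c)$ over the submodular threshold in polynomial time (Theorem~\ref{thm:dense}). This gain has to vanish as $c\to0$, but the reason is purely computational: with polynomially many queries, we beat $1-1/\mathrm e$ by a constant for every budget (Theorem~\ref{thm:query}). Section~\ref{sec:hard} derives the hardness results in the table.

\subsection{Related work}

Recent work on online submodular maximization has improved the regret under bandit feedback~\cite{NT,WZ} and the ratio under down-closed constraints~\cite{AD}. Since it applies to all submodular functions, it cannot cross the thresholds above. For sums of monotone \Mn-concave functions, rounding the concave closure gives $1-1/\mathrm e$ offline~\cite{CCPV,Shioura}. Better bounds are known for matroid rank functions with additional structure, such as large girth~\cite{HKLV}.

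The closest work to Section~\ref{sec:budget} is by Filmus, Schwartz, and Smal~\cite{FSS}. They showed that $1-(1-c)^{1/c}$ is the optimal offline ratio for monotone submodular functions when $1/c$ is an integer, using the measured continuous greedy algorithm~\cite{FNS}. They also beat this ratio for coverage functions at $c=1/2$, by applying semidefinite programming to the elements covered exactly twice. Our treatment of pairs is similar in spirit. However, our functions come without a decomposition into small pieces, and our rounding cannot depend on the function.

Several of our ingredients are known. Online convex optimization over a relaxation, followed by rounding that does not look at the function, appears in~\cite{SiSalem,PA}, and semidefinite relaxations for online cut problems appear in~\cite{HKS}. Hyperplane rounding is from~\cite{GW}, and shrinking marginals toward $1/2$ is from~\cite{Trevisan}. The tree structure of second differences is classical~\cite{HM}. Part~(a) of Theorem~\ref{thm:local} is a dual form of Murota's bound on $f(S)-f(R)$ by a matching of exchanges~\cite[Proposition~6.25]{Murota}. What we add is part~(b), and an averaging argument over a random $R$ that lets the two parts be compared item by item.

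\section{Preliminaries}

Let $V=\{1,\dots,N\}$. We identify $S\subseteq V$ with its indicator vector. We write $\bar S=V\setminus S$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, $x(S)=\sum_{i\in S}x_i$, and $z_+=\max\{z,0\}$. A function $f:2^V\to\R$ is \emph{\Mn-concave} if, for all $S,S'\subseteq V$ and $i\in S\setminus S'$,
\begin{equation}\label{eq:exchange}
f(S)+f(S')\le\max\Big\{f(S-i)+f(S'+i),\ \max_{j\in S'\setminus S}\big(f(S-i+j)+f(S'+i-j)\big)\Big\}.
\end{equation}

\begin{proposition}[{\cite[Theorems~6.15, 6.19, and 6.26]{Murota}}]\label{prop:facts}
Let $f$ be \Mn-concave.
\begin{enumerate}
\item[(a)] The function $f$ is submodular.
\item[(b)] The following are \Mn-concave: $f$ plus an affine function; $S\mapsto f(\bar S)$; and $S\mapsto\max\{f(Z): S-Z\in B\}$, where $B\subseteq\mathbb Z^V$ is a box containing $0$ and $S-Z$ is a difference of vectors.
\item[(c)] A set maximizes $f$ over an interval $\{Z:Z_1\subseteq Z\subseteq Z_2\}$ if no addition, deletion, or swap of single items within the interval increases $f$.
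\end{enumerate}
\end{proposition}

For $y\in[0,1]^V$, we write $R\sim y$ if $R$ contains each $i$ independently with probability $y_i$.

\begin{proposition}[Randomized pipage rounding~\cite{CCPV,CVZ}]\label{prop:pipage}
Given $y\in[0,1]^V$ and an integer $K\ge y(V)$, one can sample in polynomial time a set $S$ with $|S|\le K$ such that $\E f(S)\ge\E_{R\sim y}f(R)$ for every submodular $f$.
\end{proposition}

\subsection{Examples of \Mn-concave functions}

Unit-demand valuations, assignment valuations, and weighted matroid rank functions are monotone and \Mn-concave. Their sums include all coverage and facility location functions. Subtracting prices gives non-monotone examples. So does any concave function of $|S\cap U|$ for a fixed $U$. In particular, the cut function of a single edge or hyperedge is \Mn-concave, so our problem contains online maximum cut.

\subsection{Basic setup}

We use the adversarial full-information model of~\cite{OS}. An oblivious adversary fixes \Mn-concave functions $f^1,\dots,f^T:2^V\to[0,1]$. In round $t$, the learner picks $S^t$ with $|S^t|\le K$ and then receives a value oracle for $f^t$. Its \emph{$\alpha$-regret} is
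\[
\alpha\max_{|S|\le K}\sum_{t=1}^Tf^t(S)-\E\sum_{t=1}^Tf^t(S^t).
\]
A \emph{polynomial-time} learner uses $\mathrm{poly}(N,T)$ time per round. As usual, we describe projections and sampling as exact; they can be carried out to any inverse-polynomial accuracy.

Let $\K$ be the set of positive semidefinite matrices $X$, indexed by $\{0\}\cup V$, with $X_{00}=1$ and $X_{ii}=X_{0i}$. We write $x_i=X_{0i}\in[0,1]$. For a multilinear polynomial $q(S)$ of degree at most two, $X[q]$ is obtained by replacing $S_i$ with $x_i$ and $S_iS_j$ with $X_{ij}$. Each set $S$ corresponds to the matrix $X^S=(1,S)(1,S)^\top\in\K$, for which $X^S[q]=q(S)$.

We call a random function $q$ a \emph{certificate} for $f$ if $f(S)\le\E q(S)$ for all $S$. Mixtures of certificates are certificates.

\begin{proposition}\label{prop:ogd}
Let $\K'\subseteq\K$ be closed and convex and contain $X^S$ for a best feasible set $S$. Suppose that each $X\in\K'$ specifies a distribution $D_X$ on feasible sets. Suppose also that, given $X$ and $f^t$, we can sample a quadratic certificate $q$ for $f^t$ whose non-constant coefficients have Euclidean norm $O(\sqrt N)$ and such that
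\[
\alpha\,\E X[q]\le\E_{S'\sim D_X}f^t(S').
\]
Then playing $S^t\sim D_{X^t}$, with $X^t$ chosen by projected gradient ascent on the functions $X\mapsto X[q^t]$, gives $\alpha$-regret $O(N^{3/2}\sqrt T)$.
\end{proposition}

\begin{proof}
The set $\K'$ has diameter $O(N)$. Hence $\sum_t(q^t(S)-X^t[q^t])=O(N^{3/2}\sqrt T)$ for every realization~\cite{Zinkevich}. Take expectations and apply the two inequalities satisfied by $q^t$.
\end{proof}

\section{Global bounds from local interactions}\label{sec:local}

Fix an \Mn-concave function $f$ and a set $R$. For distinct items $i,j$, define
\[
\partial_i(R)=f(R+i)-f(R-i),\qquad H_{ij}(R)=\partial_i(R-j)-\partial_i(R+j)\ge0 .
\]
We omit $R$ when it is clear. The matrix $H$ is symmetric. Neither $\partial_i$ nor $H_{ij}$ depends on whether $i\in R$. Subtracting the tangent at $R$ gives the \Mn-concave function
\[
g(S)=f(S)-f(R)-\sum_{i\in V}\partial_i\cdot(S_i-R_i).
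\]
It vanishes at $R$, $R+i$, and $R-i$. For $i\notin R$ and $j\in R$, we have $g(R+i-j)=H_{ij}$.

For a \emph{level} $u>0$, join $i$ and $j$ by an edge if $H_{ij}>u$. We call $R$ and $\bar R$ the two \emph{sides}. Applying~\eqref{eq:exchange} to $R+i+j$ and $R+k$ gives $H_{ij}\ge\min\{H_{ik},H_{jk}\}$ for distinct $i,j,k\notin R$. The same holds inside $R$ by complementation. Thus each side is partitioned into cliques, which we call \emph{clusters}; they may be singletons.

Edges between the two sides are \emph{crossing}. Let $d_v$ be the number of crossing edges at $v$, and call $v$ a \emph{leaf} if $d_v=1$. For a crossing edge $ij$, put
\[
w_{ij}=\frac12\Big(\frac{\ind[d_i=1]}{d_j}+\frac{\ind[d_j=1]}{d_i}\Big).
\]
All these objects depend on $u$, and all integrals over $u\in(0,\infty)$ below are integrals of step functions. Sums over $e$ range over crossing edges, and sums over $C$ range over clusters. A set $A$ \emph{splits} an edge or a cluster if both $A$ and $\bar A$ meet it.

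\begin{theorem}\label{thm:local}
The following hold for every \Mn-concave $f$ and every $R$.
\begin{enumerate}
\item[(a)] Let $S\subseteq V$ and $D=S\triangle R$. Suppose that, at each level, the numbers $a_v,r_e\ge0$ satisfy $a_i+a_j+r_{ij}\ge1$ for every crossing edge $ij\subseteq D$. Then
\[
g(S)\le\int\Big(\sum_{v\in D}a_v+\sum_{e\subseteq D}r_e\Big)\du .
\]
\item[(b)] There is a number $\Delta\ge0$ such that, for every $A\subseteq V$,
\begin{align}
-g(\emptyset)-g(V)&=\Delta+\int\sum_C(|C|-1)\du,\label{eq:curv}\\
f(A)+f(\bar A)-f(\emptyset)-f(V)&\ge-\Delta+\int\Big(\#\{C\text{ split by }A\}+\sum_{e\text{ split by }A}w_e\Big)\du .\label{eq:cut}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $v\in D$, let $z_v=\int a_v\du$. For each $e\subseteq D$, add $\int r_e\du$ to the value $z_v$ of one endpoint of $e$. Then $z_i+z_j\ge H_{ij}$ whenever $i\in S\setminus R$ and $j\in R\setminus S$. So no addition, deletion, or swap at $R$ increases $Z\mapsto g(Z)-z(Z\triangle R)$ within the interval from $R\cap S$ to $R\cup S$. By Proposition~\ref{prop:facts}(c), $g(S)\le z(D)$.

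(b) We first consider moves within one side, and then moves across the sides.

\underline{\textbf{Step 1:} one side.} For a set $Z$ contained in one side, let
\[
P(Z)=-g(R\triangle Z),\qquad \Delta(Z)=P(Z)-\int\sum_C(|C\cap Z|-1)_+\du .
\]
Add to $Z$ an item $i$ from the same side. By submodularity, $P$ increases by at least $\max_{j\in Z}H_{ij}$, where an empty maximum is $0$. The integral increases by exactly this amount, which is the measure of the levels at which the cluster of $i$ meets $Z$. Hence $\Delta(\cdot)$ is non-decreasing and non-negative. Setting $\Delta=\Delta(R)+\Delta(\bar R)$ gives~\eqref{eq:curv}. Moreover, for each side $Y$,
\begin{equation}\label{eq:side}
P(Y)-P(Y\cap A)-P(Y\setminus A)\ge\int\#\{C\subseteq Y\text{ split by }A\}\du-\Delta(Y),
\end{equation}
because $\Delta(Y\cap A)$ and $\Delta(Y\setminus A)$ are both at most $\Delta(Y)$.

\underline{\textbf{Step 2:} across the sides.} Let $J(A)=g(A)+P(A\setminus R)+P(R\setminus A)$. We claim that
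\begin{equation}\label{eq:across}
J(A)\ge\int\sum_{e\subseteq A\triangle R}w_e\du .
\end{equation}
Define $\rho(A)=\max\{g(Z):R\cap A\subseteq Z\subseteq R\cup A\}$. By Proposition~\ref{prop:facts}(b), with the box $\{0,1\}^{\bar R}\times\{-1,0\}^R$, the function $\rho$ is \Mn-concave and hence submodular. We have $J\ge g$ since $P\ge0$. By submodularity of $g$, the value $J(Z)$ does not decrease when $Z\triangle R$ grows. Therefore $J(A)\ge\rho(A)$.

For $j\in R$ and $I\subseteq\bar R$, part~(a) gives $\rho(R-j+I)=\max_{i\in I}H_{ij}$. Start from $A\cap R$, where $\rho$ is $0$, and add the items of $A\setminus R$ in a uniformly random order. No step decreases $\rho$. Suppose that $i$ is added after the set $I$, and let $j\in R\setminus A$. By submodularity, this step increases $\rho$ by at least
\[
\rho(R-j+I+i)-\rho(R-j+I)=\Big(H_{ij}-\max_{i'\in I}H_{i'j}\Big)_+ .
\]
At a level $u<H_{ij}$, item $i$ precedes all other neighbors of $j$ in $A\setminus R$ with probability at least $1/d_j$. So the expected increase is at least $\int_0^{H_{ij}}\!\du/d_j$. At all levels where $i$ is a leaf, it has the same crossing neighbor, namely the maximizer of $H_{ij}$ over $j\in R$. We use this $j$ whenever it lies in $R\setminus A$, and obtain
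\[
\rho(A)\ge\int\sum_{\substack{ij\text{ crossing}\\ i\in A\setminus R,\ j\in R\setminus A}}\frac{\ind[d_i=1]}{d_j}\du .
\]
Complementation gives the same bound with the roles of $i$ and $j$ exchanged. The average of the two bounds is~\eqref{eq:across}.

\underline{\textbf{Step 3:} conclusion.} The left-hand side of~\eqref{eq:cut} is unchanged when $f$ is replaced with $g$. It therefore equals $J(A)+J(\bar A)$ plus the left-hand sides of~\eqref{eq:side} for $Y=R$ and $Y=\bar R$. A crossing edge split by $A$ lies in exactly one of $A\triangle R$ and $\bar A\triangle R$. Thus~\eqref{eq:side} and~\eqref{eq:across} give~\eqref{eq:cut}.
\end{proof}

Part~(a) concerns crossing edges, whereas part~(b) mostly concerns clusters. They become comparable when $R$ is random. Moving $v$ to the other side changes no $H_{vv'}$, so it turns the crossing neighbors of $v$ into the other members of its cluster, and vice versa. Moreover, if $R\sim y$, $y_v<1$, and $\psi(R)$ does not depend on $R_v$, then
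\begin{equation}\label{eq:flip}
\E[R_v\,\psi(R)]=\frac{y_v}{1-y_v}\,\E[(1-R_v)\,\psi(R)].
\end{equation}

We record what this gives for monotone $f$. In that case $H_{ij}\le\partial_j$ whenever $i\notin R$. Call a cluster \emph{live} at level $u$ if it lies in $\bar R$ and its items have $\partial_i>u$. The live clusters partition $\{i\notin R:\partial_i>u\}$. We write
\[
\langle\psi(C)\rangle_R=\int\sum_{C\text{ live}}\psi(C)\du,\qquad\text{so that}\qquad\sum_{i\notin R}x_i\partial_i=\langle x(C)\rangle_R\quad\text{for every }x\in\R^V.
\]

\begin{corollary}\label{cor:mono}
Let $f$ be monotone and \Mn-concave, and let $S\subseteq V$.
\begin{enumerate}
\item[(a)] For all $R,Z\subseteq V$, we have $f(S)\le f(R\cup Z)+\big\langle\ind[C\cap S\ne\emptyset,\ C\cap Z=\emptyset]\big\rangle_R$.
\item[(b)] If $x\ge0$, $\theta\ge0$, and $R\sim(1-\mathrm e^{-\theta x_i})_{i\in V}$, then
\[
f(S)\le\E\Big[f(R)+\big\langle|C\cap S|-\theta\,x(C)\,\ind[C\cap S=\emptyset]\big\rangle_R\Big].
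\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Add the items of $S$ to $R\cup Z$ one at a time. Let $i$ be a new item and let $I$ be the current set minus $R$. Adding $i$ gains at most $\partial_i-\max_{j\in I}H_{ij}$. This is the measure of the levels at which the cluster of $i$ is live and disjoint from $I$. Summing over $i$ bounds $f(R\cup Z\cup S)$, which is at least $f(S)$.

(b) Apply Theorem~\ref{thm:local}(a) with $a_j=1$ for the items $j\in R$ that have a neighbor in $S\setminus R$, and with all other weights zero. This gives
\[
f(S)\le f(R)+\langle|C\cap S|\rangle_R-\sum_{j\in R\setminus S}\int\ind[\partial_j>u\text{ and }j\text{ has no neighbor in }S\setminus R]\du .
\]
Apply~\eqref{eq:flip} to the term of $j$. The event becomes that $j$ lies in a live cluster disjoint from $S$, and the factor is $\mathrm e^{\theta x_j}-1\ge\theta x_j$.
\end{proof}

\section{Algorithm for the unconstrained setting}\label{sec:unconstrained}

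\paragraph{Problem setting.} In this section $K=N$, and the functions need not be monotone. This is the setting in which~\cite{OS} proved hardness and raised the question of approximate regret.

\paragraph{Rounding.} Set $\kappa=0.809$ and $\eta=0.114$. Given $X\in\K$, draw two independent sets $R$ and $A$. The first is $R\sim y$, where $y_i=(x_i+\kappa/2)/(1+\kappa)$. The second is the set of positive coordinates of a centered Gaussian vector with covariance matrix $(4X_{ij}-2x_i-2x_j+1)_{i,j\in V}$. This matrix is positive semidefinite with unit diagonal. The sets $A$ and $\bar A$ have the same distribution, and Goemans and Williamson~\cite{GW} showed that
\begin{equation}\label{eq:gw}
\Pr[A\text{ splits }ij]\ge0.878\,\chi_{ij},\qquad\text{where }\chi_{ij}=x_i+x_j-2X_{ij}\in[0,1].
\end{equation}

\paragraph{Certificate.} At each level, put
\[
a_v=\frac45\cdot\frac{d_v}{d_v+1},\qquad r_{ij}=(1-a_i-a_j)_+ .
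\]
Thus $r_{ij}=1/5$ if the degrees of $i$ and $j$ are $1$ and $1$, $r_{ij}=1/15$ if they are $1$ and $2$, and $r_{ij}=0$ otherwise. Let $D_v$ be $S_v$ for $v\notin R$ and $1-S_v$ for $v\in R$. By Theorem~\ref{thm:local}(a), the quadratic polynomial
\begin{equation}\label{eq:q}
q_R(S)=f(R)+\sum_i\partial_i\cdot(S_i-R_i)+\int\Big(\sum_va_vD_v+\sum_{ij\text{ crossing}}r_{ij}D_iD_j\Big)\du
\end{equation}
is at least $f(S)$ for every $S$. It can be computed from $O(N^2)$ values of $f$. Since $H_{ij}\le2$, the coefficients involving any one item sum to $O(1)$ in absolute value. So the coefficient vector has norm $O(\sqrt N)$.

\begin{algorithm}[tb]
\caption{Learner for the unconstrained setting}\label{alg}
\begin{algorithmic}[1]
\State Choose any $X^1\in\K$
\For{$t=1,\dots,T$}
\State Draw $R$ and $A$ from $X^t$
\State Play $A$ with probability $\eta/(1+\kappa+\eta)$, and play $R$ otherwise
\State Observe $f^t$ and form its certificate $q_R$ by~\eqref{eq:q}
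\State Take a gradient step on $X\mapsto X[q_R]$ and project onto $\K$ to obtain $X^{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} runs in polynomial time and has $0.52$-regret $O(N^{3/2}\sqrt T)$.
\end{theorem}

\begin{proof}
We have $1/(1+\kappa+\eta)=1/1.923>0.52$. By Proposition~\ref{prop:ogd}, it suffices to show that, for every $X\in\K$ and every non-negative \Mn-concave $f$,
\begin{equation}\label{eq:goal}
\E X[q_R]\le(1+\kappa)\,\E f(R)+\eta\,\E f(A).
\end{equation}
Given $R$, define
\[
m_v=2X[D_v]-1\in[-1,1],\qquad o_v=\frac{1+\kappa+m_v}{1+\kappa-m_v}.
\]
Then $o_v=y_v/(1-y_v)$ for $v\notin R$, and $o_v=(1-y_v)/y_v$ for $v\in R$. Also let $\Lambda=\E\sum_i\partial_i\cdot(R_i-\frac12)$.

\underline{\textbf{Step 1:} the value of the certificate.} The marginal $\partial_i$ is independent of $R_i$, and $x_i-y_i=\kappa(y_i-\frac12)$. Hence the tangent term of~\eqref{eq:q} contributes $\kappa\Lambda$ in expectation. For a crossing edge, $X[D_iD_j]=\chi_{ij}/2+(m_i+m_j)/4$. Writing $B_v=\sum_{e\ni v}r_e$, we get
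\[
\E X[q_R]=\E f(R)+\kappa\Lambda+\E\!\int\mathrm{cost}\du,\qquad
\mathrm{cost}=\sum_v\Big(a_v\frac{1+m_v}2+\frac{B_vm_v}4\Big)+\sum_e\frac{r_e\chi_e}2 .
\]

\underline{\textbf{Step 2:} the value of the rounding.} Since $f(\emptyset),f(V)\ge0$, the definition of $g$ gives
\[
f(R)\ge\sum_i\partial_i\cdot(R_i-\tfrac12)-\tfrac12\big(g(\emptyset)+g(V)\big).
\]
Add $\kappa$ times this inequality to $\eta/2$ times~\eqref{eq:cut}, and use~\eqref{eq:curv}. The coefficient of $\Delta$ is $(\kappa-\eta)/2\ge0$, so
\[
\kappa\,\E f(R)+\eta\,\E f(A)\ge\kappa\Lambda+\E\!\int\Big(\frac\kappa2\sum_C(|C|-1)+\frac\eta2\,\#\{C\text{ split by }A\}+\frac\eta2\sum_{e\text{ split by }A}w_e\Big)\du .
\]
Among the split clusters, keep only those of size two. Share each cluster term equally among the members of the cluster. Now apply~\eqref{eq:flip} to the share of each item $v$, once for each side. This replaces the other members of its cluster with its crossing neighbors and multiplies the share by $o_v$. Finally use~\eqref{eq:gw} and $0.878\eta\ge1/10$. We obtain
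\begin{gather*}
\kappa\,\E f(R)+\eta\,\E f(A)\ge\kappa\Lambda+\E\!\int\mathrm{gain}\du,\\
\mathrm{gain}=\frac\kappa2\sum_v\frac{d_v}{d_v+1}\,o_v+\sum_e\frac{\chi_e}{20}\Big(w_e+\sum_{v\in e,\ d_v=1}\frac{o_v}2\Big).
\end{gather*}

\underline{\textbf{Step 3:} comparison.} We show that $\mathrm{cost}\le\mathrm{gain}$ for every $R$ and $u$, which proves~\eqref{eq:goal}. Only two kinds of edges have positive cost.
\begin{itemize}
\item If both ends of $e=ij$ are leaves, then $r_e=1/5$ and $w_e=1$. Its cost minus its gain is $\frac{\chi_e}{40}\big((1-o_i)+(1-o_j)\big)$.
\item If $e$ joins a leaf $v$ to an item of degree two, then $r_e=1/15$ and $w_e=1/4$. Its cost minus its gain is $\frac{\chi_e}{40}(\frac56-o_v)$.
\end{itemize}
Charge these differences to the leaves, using $0\le\chi_e\le1$. Then multiply the terms of each item $v$ with $d_v\ge1$ by $2(d_v+1)/d_v$. It remains to show that
\begin{equation}\label{eq:vertex}
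\tfrac45(1+m_v)+B'm_v+\tfrac1{10}(k-o_v)_+\le\kappa\,o_v .
\end{equation}
Here $(B',k)=(\frac15,1)$ for a leaf of the first kind and $(B',k)=(\frac1{15},\frac56)$ for a leaf of the second kind. For every other item, $k=0$ and $0\le B'\le\frac1{10}$.

An inequality $p+p'm_v\le p''o_v$ with $p'>0$ is equivalent to
\[
p'm_v^2+(p''+p-1.809p')\,m_v+1.809(p''-p)\ge0 .
\]
It holds in each of the following four cases, since the discriminant is negative.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$p$&$p'$&$p''$&$(p''+p-1.809p')^2$&$4\cdot1.809\,p'(p''-p)$\\
\midrule
$4/5$&$4/5$&$0.809$&$<0.027$&$>0.052$\\
$4/5$&$1$&$0.809$&$0.04$&$>0.065$\\
$9/10$&$1$&$0.909$&$0$&$>0.065$\\
$53/60$&$13/15$&$0.909$&$<0.051$&$>0.160$\\
\bottomrule
\end{tabular}
\end{center}
When $o_v\ge k$, the first two rows give~\eqref{eq:vertex} for all $B'\in[0,\frac15]$. When $o_v<k$, the last two rows give it for the two kinds of leaves.
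\end{proof}

\section{Algorithms for gross substitute valuations under a budget}\label{sec:budget}

\paragraph{Problem setting.} In this section every $f^t$ is monotone and $K\ge1$, so we may compare with sets of size exactly $K$. Given marginals $x$, let $R_\theta\sim(1-\mathrm e^{-\theta x_i})_{i\in V}$ and $\gamma(\theta)=\E f(R_\theta)$. Then $\gamma(0)\ge0$ and
\begin{equation}\label{eq:deriv}
\gamma'(\theta)=\E\sum_{i\notin R_\theta}x_i\partial_i(R_\theta)=\E\langle x(C)\rangle_{R_\theta}.
\end{equation}
To \emph{play} a vector $y$ with $y(V)\le K$ means to round it by Proposition~\ref{prop:pipage}.

The classical analysis uses the certificate $f(R_\theta)+\langle|C\cap S|\rangle_{R_\theta}$. Corollary~\ref{cor:mono} shows that this certificate is tight only if $S$ has exactly one item in each live cluster. In that case the items of a cluster are negatively correlated, and the learner can imitate this.

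\subsection{Polynomial-time learner}

\begin{theorem}\label{thm:dense}
There is an absolute constant $\varepsilon_0>0$ with the following property. For all $N$ and $K$ with $c=K/N\le1/2$, a polynomial-time learner has $\alpha$-regret $O(N^{3/2}\sqrt T)$ with
\[
\alpha=1-(1-c)^{1/c}+\varepsilon_0c .
\]
\end{theorem}

Let $\tau=-\frac1c\ln(1-c)\in[1,2\ln2]$ and $b=\mathrm e^{-\tau}=(1-c)^{1/c}\ge1/4$. Let $\K'$ consist of the entrywise non-negative matrices $X\in\K$ with $x(V)=K$. For a small constant $\zeta>0$, call an item \emph{regular} if $|x_i-c|\le\zeta c$. For $C\subseteq V$, let $W$ be the set of its regular items, and let $\Pi_C=\sum X_{ij}$, summed over ordered pairs of distinct items of $W$. The next lemma, proved in Appendix~\ref{app}, supplies the correlated rounding.

\begin{lemma}\label{lem:round}
There is an absolute constant $\zeta\in(0,1/10]$ such that the following holds. Given $X\in\K'$, we can sample in polynomial time a vector $y$ with $y(V)\le K$ and $1-\mathrm e^{-x_i/2}\le y_i\le1$ for all $i$. For every $C\subseteq V$ with $|x(C)-1|\le\zeta$, it satisfies
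\[
\E\prod_{i\in C}(1-y_i)\le\mathrm e^{-\tau x(C)}\Big(1-\frac{\zeta^4c}{40}+O(c\,\Pi_C)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Fix $X\in\K'$ and $f$, and let $I=[\frac14,\frac12]$. We construct two families of quadratic certificates.

\underline{\textbf{First family.}} For a set $C$, let $n=|C\cap S|$ and $n_W=|W\cap S|$. Define the polynomial $\ell_C(S)$ by
\[
3\,\ell_C(S)=\frac{n_W(n_W-1)}{|W|}+\begin{cases}x(C)(1-n)/4&\text{if }x(C)\le1,\\ n-1&\text{if }x(C)>1,\end{cases}
\]
where the first term is omitted if $W=\emptyset$. For $\theta\in I$, we have
\[
\ell_C(S)\le\tfrac23(n-1)_++\tfrac13\,\theta\,x(C)\,\ind[n=0].
\]
Average Corollary~\ref{cor:mono}(a), with $Z=\emptyset$, and Corollary~\ref{cor:mono}(b), using the weights $\frac23$ and $\frac13$. This shows that $f(R_\theta)+\langle n-\ell_C(S)\rangle_{R_\theta}$ is a certificate. For $\theta\in[0,\tau]\setminus I$, we use the same certificate without $\ell_C$. By~\eqref{eq:deriv}, the expected value of $X[\cdot]$ on this certificate is
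\[
a(\theta)=\gamma(\theta)+\gamma'(\theta)-\sigma(\theta),
\]
where $\sigma(\theta)=\E\langle X[\ell_C]\rangle_{R_\theta}$ on $I$ and $\sigma(\theta)=0$ elsewhere. We have $\sigma\ge0$, because
\begin{equation}\label{eq:slack}
3X[\ell_C]\ge\frac{\Pi_C}{|W|}+\frac{x(C)}4\min\{|x(C)-1|,1\}.
\end{equation}
Integrating $(\mathrm e^\theta\gamma)'=\mathrm e^\theta(a+\sigma)$ gives
\begin{equation}\label{eq:ode}
\gamma(\theta)\ge\int_0^\theta\mathrm e^{\theta'-\theta}\big(a(\theta')+\sigma(\theta')\big)\dt'.
\end{equation}

\underline{\textbf{Second family.}} Let $\theta\in I$, and draw $y$ from Lemma~\ref{lem:round}. Draw $Z\sim\big(1-(1-y_i)\mathrm e^{\theta x_i}\big)_{i\in V}$ independently of $R_\theta$, so that $R_\theta\cup Z\sim y$ given $y$. Thus $G=\E f(R_\theta\cup Z)$ does not depend on $\theta$. By Corollary~\ref{cor:mono}(a),
\[
f(R_\theta\cup Z)+\langle n\,\ind[C\cap Z=\emptyset]\rangle_{R_\theta}
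\]
is a certificate. Let $\beta(\theta)$ be the expected value of $X[\cdot]$ on it.

Put $\varepsilon_1=\zeta^4/160$ and $\lambda_\theta=\mathrm e^{\theta-\tau}-\varepsilon_1c\in[0,1]$. We claim that, for an absolute constant $L$ and every $C\subseteq V$,
\begin{equation}\label{eq:miss}
x(C)\Pr[C\cap Z=\emptyset]\le\lambda_\theta\,x(C)+L\,X[\ell_C].
\end{equation}
If $|x(C)-1|>\zeta$, this follows from~\eqref{eq:slack} with any $L\ge12/\zeta$. Otherwise, Lemma~\ref{lem:round} and $\mathrm e^{\theta-\tau}\ge1/4$ give
\[
\Pr[C\cap Z=\emptyset]=\mathrm e^{\theta x(C)}\,\E\prod_{i\in C}(1-y_i)\le\lambda_\theta+O\big(|x(C)-1|+c\,\Pi_C\big).
\]
Since $|W|\le2/c$, the claim again follows from~\eqref{eq:slack}.

Summing~\eqref{eq:miss} over live clusters gives $\beta(\theta)\le G+\lambda_\theta\gamma'(\theta)+L\sigma(\theta)$. Substitute $\gamma'=a+\sigma-\gamma$ and use~\eqref{eq:ode} to obtain
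\begin{equation}\label{eq:G}
G\ge\beta(\theta)-\lambda_\theta\Big(a(\theta)-\int_0^\theta\mathrm e^{\theta'-\theta}a(\theta')\dt'\Big)-(L+1)\,\sigma(\theta).
\end{equation}

\underline{\textbf{Mixing.}} Let $M=16(L+1)$. Average~\eqref{eq:G} over $\theta\in I$, and add $M$ times~\eqref{eq:ode} at $\theta=\tau$. Since $M\mathrm e^{\theta-\tau}\ge4(L+1)$, every value of $a$ and $\sigma$ receives a non-negative weight. Drop the $\sigma$ terms. Then $G+M\gamma(\tau)$ is at least a non-negative combination of the values $a(\theta)$ and $\beta(\theta)$. The weights do not depend on $f$ or $X$, and their total is
\[
1-4\int_I\lambda_\theta\mathrm e^{-\theta}\dt+M(1-b)\ge(1+M)(1-b)+\frac{\varepsilon_1c}2 .
\]
The learner plays $y$ with probability $1/(1+M)$, and otherwise plays $(1-\mathrm e^{-\tau x_i})_{i\in V}$. The latter vector has sum at most $N(1-\mathrm e^{-\tau c})=K$ by concavity. The learner samples its certificate in proportion to the weights above.

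At each level the clusters are disjoint, and each contributes coefficients of squared norm $O(|C|)$. Only levels $u<1$ have live clusters, so the certificate's coefficients have norm $O(\sqrt N)$. Proposition~\ref{prop:ogd} now applies with $\varepsilon_0=\varepsilon_1/(2+2M)$.
\end{proof}

\subsection{Query-efficient learner}

Sums of monotone \Mn-concave functions include coverage functions, so beating $1-1/\mathrm e$ for all budgets is NP-hard~\cite{Feige}. For submodular functions it is also impossible with polynomially many value queries~\cite{NW}, which is the kind of obstacle that~\cite{OS} established for exact regret. The next theorem shows that this obstacle is absent here.

\begin{theorem}\label{thm:query}
For all $N$ and $K$, a learner with unrestricted running time and $O(N^2)$ value queries per round has $\alpha$-regret $O(N^{3/2}\sqrt T)$ with
\[
\alpha=\frac1{1+\mathrm e^{-\pi/(3\sqrt3)}}>0.646 .
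\]
\end{theorem}

\begin{proof}
We replace gradient ascent in Proposition~\ref{prop:ogd} with multiplicative weights~\cite{FS} over all sets of size $K$. The state is now a distribution $\mu$, and $X[q]$ becomes $\E_{S\sim\mu}q(S)$. Certificates need not be quadratic. Ours have range $O(N)$, so the regret is again $O(N^{3/2}\sqrt T)$.

Let $x$ be the marginals of $\mu$, and let $h_C=\Pr_{S\sim\mu}[C\cap S\neq\emptyset]\le x(C)$. For $\theta\in[0,1]$, draw $S'\sim\mu$ and then $Z\sim(1-\theta)S'$. Given $S'$, the set $R_\theta\cup Z$ has independent coordinates with marginals at most $\theta x+(1-\theta)S'$. So the learner can play these marginals and earn at least $G(\theta)=\E f(R_\theta\cup Z)$. Note that $G(1)=\gamma(1)$.

Let $a(\theta)$ and $\beta(\theta)$ be the expected values, under $\mu$, of the certificates in parts~(b) and~(a) of Corollary~\ref{cor:mono}, respectively. Then
\[
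a(\theta)=\gamma(\theta)+\E\big\langle x(C)(1-\theta+\theta h_C)\big\rangle_{R_\theta},\qquad
\beta(\theta)\le G(\theta)+\E\big\langle h_C(1-(1-\theta)h_C)\big\rangle_{R_\theta}.
\]
Put $Q=1-\theta+\theta^2$. For every cluster,
\[
Q\,x(C)-(1-\theta)\,x(C)(1-\theta+\theta h_C)-\theta h_C\big(1-(1-\theta)h_C\big)=\theta\big(x(C)-h_C\big)\big(1-(1-\theta)h_C\big)\ge0 .
\]
By~\eqref{eq:deriv}, this gives $(1-\theta)a+\theta\beta\le(1-\theta)\gamma+Q\gamma'+\theta G$. Let $\Phi$ solve $\Phi'=(1-\theta)\Phi/Q$ with $\Phi(0)=1$. Multiplying by $\Phi/Q$ and integrating yields
\[
\int_0^1\frac\Phi Q\big((1-\theta)a+\theta\beta\big)\dt\le\Phi(1)\,G(1)+\int_0^1\frac{\theta\Phi}Q\,G\dt .
\]
Since $(\theta\Phi)'=\Phi/Q$, the weights on the left total $\Phi(1)$. The integral on the right has total weight $\Phi(1)-\int_0^1\Phi'\dt=1$. Sampling certificates and actions in proportion to these weights gives $\alpha=\Phi(1)/(\Phi(1)+1)$. Finally, $\Phi(1)=\mathrm e^{\pi/(3\sqrt3)}$.
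\end{proof}

\section{Hardness of larger ratios}\label{sec:hard}

We use the following result of Austrin.

\begin{proposition}[{\cite[Theorem~3.2 and the remark after it]{Austrin}}]\label{prop:austrin}
Let $\mu$ be a pairwise independent distribution on $\{0,1\}^k$ with equal marginals. Let $\phi:\{0,1\}^k\to\R_{\ge0}$ and $\varepsilon>0$. Given a list of $k$-tuples of Boolean variables, let $F$ be the average of $\phi$ over the tuples. It is Unique-Games-hard to distinguish between
\[
\max F\ge\E_\mu\phi-\varepsilon\qquad\text{and}\qquad\max F\le\max_{p\in[0,1]}\E_{R\sim(p,\dots,p)}\phi(R)+\varepsilon .
\]
\end{proposition}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\delta>0$. No polynomial-time learner has $\alpha$-regret $\mathrm{poly}(N)\,T^{1-\delta}$ in either of the following cases:
\begin{enumerate}
\item[(a)] the unconstrained setting with $\alpha=0.709$;
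\item[(b)] the monotone setting with $K=cN$, $c=1/s$ for a fixed integer $s\ge2$, and $\alpha=1-(1-c)^{1/c}+c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that we feed such a learner independent samples from a distribution over \Mn-concave functions. After polynomially many rounds, the sets it has played $\alpha$-approximate the mean function on average, up to any constant additive error. So it suffices to give offline gaps.

For an integer $s\geq2$, let $c=1/s$ and $k=s+1$. Let $\mu$ output the all-one string with probability $c^2$, and a uniformly random unit vector otherwise. This distribution is pairwise independent with marginals $c$, and it never outputs zero. Write $\mathrm{OR}$ for the disjunction of the $k$ bits and $\mathrm{avg}$ for their mean.

(a) Take $s=3$ and $\phi=\mathrm{OR}-\mathrm{avg}$. Each tuple defines an \Mn-concave function with values in $[0,1]$. We have $\E_\mu\phi=2/3$ and $\max_p(1-(1-p)^4-p)=\frac34\cdot4^{-1/3}$. The ratio is less than $0.709$.

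(b) Let $b=(1-c)^s$ and $\phi=\mathrm{OR}+kb\,(1-\mathrm{avg})$. The maximum over $p$ is attained at $p=c$. Create $s$ items for each occurrence of a variable. The adversary picks a random tuple and a random item of each of its variables, and presents the disjunction of these items. A set $S$ of items then acts as a randomized assignment whose expected $\mathrm{avg}$ is $|S|/N$.

Put $z=bc/(1-b)$. In the second case of Proposition~\ref{prop:austrin}, every set of size at most $cN$ has value at most $1-(1-c)^k+\varepsilon=(1-b)(1+z)+\varepsilon$. In the first case, some assignment satisfies $\mathrm{OR}-kb\,\mathrm{avg}\ge1-kbc-\varepsilon$ on average over the tuples. Since $\mathrm{OR}\le\min\{1,k\,\mathrm{avg}\}$, its density is at most $c+O(\varepsilon)$ and its value is at least $1-z-O(\varepsilon)$. Passing to a random subset of size at most $cN$ loses $O(\varepsilon)$. As $\varepsilon\to0$, the ratio tends to
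\[
(1-b)\frac{1+z}{1-z}=1-b+\frac{2bc}{1-z}<1-b+c .
\]
The last step uses $2b+z<1$. For $s=2$ we have $2b+z=2/3$, and for $s\ge3$ the inequality follows from $b\le1/\mathrm e$.
\end{proof}

\section{Conclusion and discussion}

We have shown that adversarial \Mn-concave maximization admits better ratios than adversarial submodular maximization, both without constraints and under a budget. Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then the best polynomial-time ratio lies between $0.52$ and $0.709$ without constraints. For monotone functions with budget $N/s$, it exceeds the submodular threshold by $\Theta(1/s)$.

The exact thresholds remain open. The constant $\varepsilon_0$ in Theorem~\ref{thm:dense} is very small, and we have not tried to optimize it. In Theorem~\ref{thm:main}, the main loss comes from items with two crossing neighbors, for which we take no credit from hyperplane rounding.

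Our certificates use $O(N^2)$ values of each function, and they depend on these values non-linearly through the clusters. They therefore cannot be estimated from one value per round in the usual way. It would be interesting to cross the submodular thresholds under bandit feedback, and to do so for non-monotone functions under a budget.

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app}

In this appendix, the constants in $O(\cdot)$ are absolute and do not depend on $\zeta$. We take $\zeta\le1/10$ sufficiently small and put $\varepsilon=\zeta^2$.

\paragraph{Construction.} Let $\tau_i=\tau$ for regular items and $\tau_i=\tau+\zeta^2c/16$ for the others. Let $p_i=1-\mathrm e^{-\tau_ix_i}$. Draw a centered Gaussian vector with the positive semidefinite covariance matrix $(X_{ij}-x_ix_j)_{i,j\in V}$. Let $\xi_i$ be the sign of its $i$th coordinate if $i$ is regular, and let $\xi_i=0$ otherwise. Output
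\[
y_i=p_i\,\frac{1+\varepsilon\xi_i}{1+\varepsilon v},\qquad\text{where }v=\frac{\sum_jp_j\xi_j}{\sum_jp_j}\in[-1,1].
\]

\paragraph{Feasibility.} The function $\varphi(z)=1-\mathrm e^{-\tau z}$ satisfies $\varphi(c)=c$ and $\varphi''\le-1/4$ on $[0,1]$. So it lies at least $(z-c)^2/8$ below its tangent at $c$. For an item that is not regular, $(x_i-c)^2\ge\zeta^2cx_i/2$ and $p_i\le\varphi(x_i)+\zeta^2cx_i/16$. Hence $p_i\le c+\varphi'(c)(x_i-c)$ for all $i$, and $y(V)=p(V)\le K$. Also,
\[
1.6\,(1-\mathrm e^{-x_i/2})\le1-\mathrm e^{-x_i}\le p_i\le0.76,
\]
which gives the required bounds on $y_i$.

\paragraph{Correlations.} For distinct regular items, $\E\xi_i\xi_j=\frac2\pi\arcsin\varrho_{ij}$, where
\[
\varrho_{ij}=\frac{X_{ij}-x_ix_j}{\sqrt{x_i(1-x_i)x_j(1-x_j)}}\in\Big[-3c,\ -0.7c+\frac{3X_{ij}}c\Big].
\]
Here we used $X_{ij}\ge0$, $x_i,x_j\in[0.9c,1.1c]$, and $c\le1/2$. Since $\frac2\pi\arcsin\varrho$ lies between $\frac2\pi\varrho$ and $\varrho$, we get
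\begin{equation}\label{eq:corr}
-3c\le\E\xi_i\xi_j\le-\frac c3+\frac{3X_{ij}}c .
\end{equation}
Now fix $C$ with $|x(C)-1|\le\zeta$, so that $|W|\le2/c$. By~\eqref{eq:corr}, for any numbers $\nu_i$ with $|\nu_i|\le\nu c$,
\begin{equation}\label{eq:moment}
\E\Big(\sum_{i\in W}\nu_i\xi_i\Big)^2=O\big(\nu^2c\,(1+\Pi_C)\big).
\end{equation}

\paragraph{Expansion.} All sums and products below are over $C$. Let $o_i=p_i/(1-p_i)$, so that $x_i\le o_i=O(x_i)$. Let $\delta_i=(\xi_i-v)/(1+\varepsilon v)$. Then
\[
\prod_i(1-y_i)=P\prod_i(1-p_i),\qquad\text{where }P=\prod_i(1-\varepsilon o_i\delta_i).
\]
Put $s_1=\sum_io_i\delta_i$ and $s_2=\sum_io_i^2\delta_i^2$, both of which are $O(1)$. Exponentiating $\ln P=-\varepsilon s_1-\varepsilon^2s_2/2+O(\varepsilon^3s_2)$ gives
\[
P=1-\varepsilon s_1+\varepsilon^2\sum_{i<j}o_io_j(\xi_i-v)(\xi_j-v)+O\big(\varepsilon^3(s_1^2+s_2)\big).
\]
Define
\[
\omega=\sum_io_i,\qquad\omega'=\sum_{i<j}o_io_j,\qquad U=\sum_io_i\xi_i,\qquad U'=\sum_io_i(1-\omega+o_i)\xi_i .
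\]
We have $s_1=(U-\omega v)(1-\varepsilon v)+O(\varepsilon^2v^2)$ and $\E U=\E v=0$. Also, $s_1^2+s_2=O(U^2+v^2+c)$. Therefore
\begin{equation}\label{eq:expand}
\E P=1+\varepsilon^2\,\E\Big[\sum_{i<j}o_io_j\xi_i\xi_j+vU'-(\omega-\omega')v^2\Big]+O\big(\varepsilon^3\,\E[U^2+v^2+c]\big).
\end{equation}

We claim that $\omega-\omega'\ge1/4$. We have $\omega\ge x(C)\ge0.9$. If $\omega\le1.7$, the claim follows from $\omega'\le\omega^2/2$. If $\omega>1.7$, it follows from
\[
1+\omega+\omega'\le\prod_i(1+o_i)\le\mathrm e^{(\tau+\zeta^2)(1+\zeta)}\le4.1 ,
\]
which holds for small $\zeta$.

Since $vU'\le v^2/8+2U'^2$, the negative term in~\eqref{eq:expand} absorbs all multiples of $v^2$. Let $\nu=\max_{i\in W}|1-\omega+o_i|=O(1)$, with $\nu=0$ if $W$ is empty. Applying~\eqref{eq:corr} and~\eqref{eq:moment}, we obtain
\begin{equation}\label{eq:final}
\E P\le1+\varepsilon^2c\,\Big(-\frac13\sum_{i<j\in W}o_io_j+O(\nu^2+\varepsilon)\Big)+O(c\,\Pi_C).
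\end{equation}

\underline{\textbf{Case 1:} $x(C\setminus W)\le\zeta$.} Then $x(W)\ge0.8$, and $x_i\le0.55$ on $W$. Hence
\[
\sum_{i<j\in W}o_io_j\ge\tfrac12\,x(W)\big(x(W)-0.55\big)\ge\tfrac1{10}.
\]
Since $\mathrm e^{\tau c}-1=c/(1-c)$, regular items have $o_i/x_i=1/(1-c)+O(\zeta)$. Thus $o_i=c/(1-c)+O(\zeta)$ on $W$ and $\omega=1/(1-c)+O(\zeta)$, which gives $\nu=O(\zeta)$. By~\eqref{eq:final}, $\E P\le1-\zeta^4c/40+O(c\,\Pi_C)$. The lemma follows because $\prod_i(1-p_i)\le\mathrm e^{-\tau x(C)}$.

\underline{\textbf{Case 2:} $x(C\setminus W)>\zeta$.} The larger rates of the irregular items give $\prod_i(1-p_i)\le\mathrm e^{-\tau x(C)}\mathrm e^{-\zeta^3c/16}$. By~\eqref{eq:final}, $\E P\le1+O(\zeta^4c)+O(c\,\Pi_C)$. For small $\zeta$, the gain of order $\zeta^3c$ exceeds the loss of order $\zeta^4c$ by at least $\zeta^4c/40$, and the lemma follows again. \qed

\end{document}
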